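# Dynamic Moreau-Yosida Regularization for Grouped Tree Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Moreau-Yosida regularization of the tree structured group Lasso when its input changes one entry at a time, as it does in online learning from sparse data. Its analytical solution takes one pass over the tree, but a single change can move every coordinate of the minimizer. We show that the pass need not be repeated. Fix the regularization parameter and an $\ell_q$ group norm with $1<q<\infty$. On a tree of any shape with $N$ features and groups, and for data of scale at most $U$, the minimizer can be maintained to accuracy $\varepsilon$ in deterministic worst-case time $\log^{O(1)}(NU/\varepsilon)$ per update or query. Updates may change the input, the weights, a diagonal metric, or the tree itself. The bound extends to fixed overlapping groups of bounded treewidth. The proof rests on a property of all group structures: the response of a subproblem to its surroundings is holomorphic in a complex strip whose width depends only on $q$. Under standard conjectures of fine-grained complexity, we also show that the fixed parameter, the finiteness of $q$, and a restriction on the overlap are each necessary.

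## 1 Introduction

Structured sparse learning is commonly posed as

$$\min_{\mathbf x}\ l(\mathbf x)+\lambda\phi(\mathbf x),\tag{1}$$

with a loss $l$, a parameter $\lambda>0$, and a penalty $\phi$ that sums norms over groups of features. Nested groups express a hierarchy [23]. For groups forming a tree, Liu and Ye [13] and Jenatton et al. [11] found that the Moreau-Yosida regularization of $\phi$ is solved by thresholding once at each node. A full gradient step for (1) therefore costs about as much as it does for the Lasso. Later work treats general overlaps [2, 14, 22].

On sparse data, however, the Lasso is often solved with much cheaper steps. Dual averaging [21], its per-coordinate adaptive versions [6, 15], and dual coordinate ascent [18] change a few entries of the input to the Moreau-Yosida regularization and read a few entries of its minimizer. For the Lasso, each such operation takes constant time. Lazy updates of this kind are known for separable and block separable penalties [7]. The sparse splitting method of Pedregosa et al. [17] admits overlaps, but it pays for every block that a sample touches, and the root of a tree contains all the features.

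The analytical solution helps only in part. With Euclidean group norms and the Euclidean metric, one can recompute it along a leaf-to-root path, at a cost proportional to the depth. The depth can be linear, as it is for ordered features and for suffix tries [16]. With per-coordinate learning rates, or with other exponents $1<q<\infty$, the formula does not apply at all. To our knowledge, no sublinear update time was known for arbitrary trees.

In this paper, we obtain polylogarithmic update time. The contributions are as follows.

1. For arbitrary groups and $1<q<\infty$, we prove that the solution of a subproblem depends holomorphically on the influence of the remaining problem, uniformly in the size, depth and data (Theorem 1). A subproblem with a small interface thus has a short summary of high accuracy.
2. For fixed $\lambda$ and bounded data, we maintain the minimizer in worst-case time polylogarithmic in the size, scale and inverse accuracy (Theorem 2). This covers all trees, including trees that change, and fixed structures of bounded treewidth.
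3. We give conditional polynomial lower bounds for logarithmic treewidth, for $q=\infty$, and for tracking the effective interval of $\lambda$ to high accuracy (Theorem 4). Thus the $\ell_2$ and $\ell_\infty$ tree penalties, which both have one-pass solutions [11], differ under updates.

Several ideas come from elsewhere. On a chain, the active thresholding step $r\mapsto\sqrt{r^2+c}-\lambda$ is a step of the discretized Loewner equation. Kennedy [12] accelerated that equation by replacing blocks of steps with power series, and this suggested our approach. Summarizing clusters by expansions is the principle of the fast multipole method [9], and Theorem 1 is a nonlinear relative of the half-plane property of electrical networks [4]. We also use top trees [1] and nested bisection for fixed points [19].

## 2 Grouped Structures of Small Width

Let $\mathcal G$ be a family of subsets of $\{1,\dots,p\}$. We consider

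$$\phi(\mathbf x)=\sum_{G\in\mathcal G}w_G\|\mathbf x_G\|_q,\qquad w_G\ge0.\tag{2}$$

Until Section 4, $q\in(1,\infty)$ is fixed, and implicit constants may depend on it.

Features and groups are together called *items*, and $N\ge2$ bounds their number. The *incidence graph* joins feature $j$ to group $G$ when $j\in G$. An *index tree* is a rooted tree of groups in which the children of each node are disjoint subsets of that node.

The following variant of clique-width [5, 8] lets us treat trees and overlaps together.

**Definition 1.** *A decomposition of width $k$ is a binary tree whose leaves are the items. A node is identified with the set $X$ of items below it. It carries at most $k$ nonempty subsets of $X$, called ports, each consisting only of features or only of groups. A leaf $\{o\}$ has the single port $\{o\}$. At a node with children $X_1,X_2$:*

1. *Each port $Q$ is specified as a disjoint union of ports $P$ of the children. We write $P\prec Q$ for these.*
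2. *The set of incidences between $X_1$ and $X_2$ is specified as a disjoint union of products of a port $P$ of one child and a port $P'$ of the other. We write $P\sim P'$ for these pairs.*

**Lemma 1.**

*(a) An index tree has a decomposition of width 3 and height $O(\log N)$. After inserting or deleting a feature or an empty group, or moving a subtree to a new parent, it can be repaired in worst-case time $O(\log N)$ by replacing $O(\log N)$ nodes.*

*(b) If the incidence graph has treewidth $t\ge1$, there is a decomposition of width $3t+3$ and height $O(t\log N)$.*

*(c) Suppose the features are the vertices of a directed acyclic graph of treewidth $t\ge1$, and each vertex forms a group with its descendants. Then there is a decomposition of width $2^{3t+4}$ and height $O(t\log N)$.*

*In (b) and (c), the decomposition is computable from a tree decomposition in polynomial time.*

**Proof:** (a) Attach each feature to the deepest group containing it, and add a dummy root. Identify each item with the edge to its parent.

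A top tree is a binary hierarchy of connected edge sets, called clusters, each with at most two boundary vertices. Siblings share one vertex, which is a boundary vertex of both. By [1], height $O(\log N)$ can be maintained under edge insertions and deletions, with $O(\log N)$ time and cluster replacements per operation.

For a cluster $X$, let $F_X$ be its set of features. Let $A_X(b)$ be its set of groups on the path from the root to a vertex $b$. The ports are the nonempty sets among $F_X$ and the $A_X(b)$ for boundary vertices $b$.

Suppose that the children $X_1,X_2$ share the vertex $u$. For any vertex $b$ of $X_2$, the root paths of $b$ and $u$ differ only inside $X_2$. Hence $A_X(b)=A_{X_1}(u)\cup A_{X_2}(b)$, and symmetrically for vertices of $X_1$. For the same reason, the incidences between the children are $A_{X_1}(u)\times F_{X_2}$ and $A_{X_2}(u)\times F_{X_1}$. Both conditions follow. The updates reverse no edge, so surviving clusters keep their ports.

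(b) A tree decomposition of width $t$ can be made binary and of depth $O(\log N)$, with bags of size at most $3t+3$ [3]. Process its bags from the bottom. At each bag, unite the item sets of its children, omitting empty sets. Then add, one at a time, the items whose highest bag it is.

Every outside neighbor of the current set $X$ lies in the current bag. For each such neighbor, take its neighborhood in $X$ as a port. Condition 1 is immediate. The two sets united at a bag have no incidences between them, and adding an item creates at most one product of ports.

(c) Run the same process on the directed graph, adding the feature of a vertex and then its group. The ports of $X$ are the classes of items with the same type and the same neighbors outside $X$. Such classes always satisfy both conditions.

A directed path witnessing an incidence that leaves $X$ meets the current bag. So the class of a feature is determined by the bag vertices that reach it, and the class of a group by the bag vertices it reaches. There are at most $2\cdot2^{3t+3}$ classes. $\square$

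## 3 Dynamic Moreau-Yosida Regularization of $\phi(\cdot)$

With a diagonal metric $d_j>0$, the Moreau-Yosida regularization is

$$\phi_\lambda(\mathbf v)=\min_{\mathbf x}\ \frac12\sum_jd_j(x_j-v_j)^2+\lambda\phi(\mathbf x).\tag{3}$$

Denote the minimizer by $\mathbf x^*$. The setting of [13] is an index tree with $q=2$ and all $d_j=1$. We assume that, at all times,

$$|v_j|\le U,\qquad \lambda w_G\le U,\qquad 1/U\le d_j\le U.\tag{4}$$

For a given $\varepsilon\in(0,1/2]$, we support three operations.

- An **update** replaces one of the numbers $v_j,d_j,w_G$.
- A **query** returns one of $x_j^*$, $\|\mathbf x_G^*\|_q$ or $\phi_\lambda(\mathbf v)$, within $\varepsilon$.
- A **report** lists the nonzero entries of a vector $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x^*\|_\infty\le\varepsilon$ and $\operatorname{supp}\hat{\mathbf x}\subseteq\operatorname{supp}\mathbf x^*$.

Running times count operations on real numbers, including elementary functions.

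### 3.1 An Analytic Continuation

Consider a part of problem (3). Outside features add mass to its groups, and outside groups shrink its features. We model both effects by a *load* $s_o>0$ on each item. For positive $c_j,d_j,\lambda_G$, the *loaded problem* is

$$\min_{\mathbf x}\ \sum_j\Big(\frac{d_j}2x_j^2-c_jx_j+\frac{s_j}q|x_j|^q\Big)+\sum_G\lambda_G\Big(s_G+\sum_{j\in G}|x_j|^q\Big)^{1/q}.\tag{5}$$

This objective is differentiable and strongly convex. Its minimizer satisfies $0<x_j\le c_j/d_j$ and is the unique positive solution of

$$\eta_G^q=s_G+\sum_{j\in G}y_j,\qquad d_jx_j+x_j^{q-1}\Big(s_j+\sum_{G\ni j}y_G\Big)=c_j,\tag{6}$$

where $y_j=x_j^q$ and $y_G=\lambda_G\eta_G^{1-q}$.

We write the loads as $s_o=\exp(\sigma_oa_o)$, with $\sigma_o=1-q$ for features and $\sigma_o=q$ for groups. Put $\theta=1/(2q)$. Call a function $F:\mathbb R^m\to\mathbb R$ *tame* if it is 1-Lipschitz for $\|\cdot\|_\infty$ and extends holomorphically to $\{\mathbf a\in\mathbb C^m:\|\operatorname{Im}\mathbf a\|_\infty<\theta\}$ with

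$$|\operatorname{Im}F(\mathbf a)|\le\|\operatorname{Im}\mathbf a\|_\infty.$$

**Theorem 1.** *For every family of groups and all positive $c_j,d_j,\lambda_G$, the quantities $\log x_j$ and $\log\eta_G$ defined by (6) are tame functions of $\mathbf a$.*

The choice of variables matters. With one feature, one group and vanishing loads, the solution is $(c-\lambda_G)_+/d$, which has a kink as a function of the data. Theorem 1 says that regularity in the logarithmic loads never deteriorates, however many groups are close to their thresholds.

The proof uses the following lemma. For constants $\beta_i>0$ and $0<|\sigma|\le2q$, call $\sigma^{-1}\log\sum_i\beta_i\exp(\sigma z_i)$ a *soft sum* of the $z_i$.

**Lemma 2.**

*(a) Constants, coordinates and soft sums are tame. So are convex combinations and compositions of tame functions.*

*(b) Let $F$ be tame, and let $\mathbf a,\mathbf h$ be real with $\|\mathbf h\|_\infty=1$. For $n\ge1$, the $n$-th Taylor coefficient of $\zeta\mapsto F(\mathbf a+\zeta\mathbf h)$ at zero has modulus at most $2\theta^{1-n}$.*

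*(c) A finite pointwise limit on $\mathbb R^m$ of tame functions is tame.*

**Proof:** (a) The gradient of a soft sum is a probability vector, which gives the Lipschitz bound. For complex $\mathbf z$ in the strip, every term $\beta_i\exp(\sigma z_i)$ lies in the sector $|\arg|\le|\sigma|\,\|\operatorname{Im}\mathbf z\|_\infty<1$. Their sum has positive real part and lies in the same sector. The principal logarithm gives the required extension. The other claims follow from the definition.

(b) Call this function $f$. For $r<\theta$, its $n$-th coefficient equals

$$\frac{\mathrm i}{\pi r^n}\int_0^{2\pi}\operatorname{Im}f(re^{\mathrm it})\,e^{-\mathrm int}\,dt.$$

Use $|\operatorname{Im}f|\le\theta$ and let $r\to\theta$.

(c) The Lipschitz bound passes to the limit, and it makes the sequence locally bounded on $\mathbb R^m$. Summing the series in (b) at imaginary $\zeta$ shows that the extensions are locally bounded in the strip. By Montel's theorem, a subsequence converges locally uniformly. Its limit is the required extension. $\square$

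**Proof of Theorem 1:** For positive $\mathbf x$, define $\eta_G(\mathbf x)$ by the first equation in (6), and set

$$\Psi(\mathbf x)_j=\left(\frac{c_j}{d_jx_j^{1-q}+x_j^{-1}\big(s_j+\sum_{G\ni j}\lambda_G\eta_G(\mathbf x)^{1-q}\big)}\right)^{1/q}.$$

The positive fixed points of $\Psi$ are exactly the positive solutions of (6). Since $q>1$, the map $\Psi$ preserves the coordinatewise order.

Start from $x_j^{(0)}=c_j/d_j$. Dropping the second term of the denominator shows that $\Psi(\mathbf x^{(0)})\le\mathbf x^{(0)}$. The iterates therefore decrease, and they stay above the solution of (6). Their limit is a positive fixed point, so it is that solution.

Let $\beta=1-1/q$. The function $\log\eta_G(\mathbf x)$ is a soft sum, with exponent $q$, of $a_G$ and the $\log x_j$ for $j\in G$. The function $\log\Psi(\mathbf x)_j$ is a soft sum, with exponent $-q$, of

$$\beta\log x_j,\qquad(1-\beta)\log x_j+\beta a_j,\qquad(1-\beta)\log x_j+\beta\log\eta_G(\mathbf x)\quad(G\ni j).$$

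The starting point does not depend on $\mathbf a$. By induction and Lemma 2(a), the logarithms of the coordinates of all iterates are tame. By Lemma 2(c), so are their limits $\log x_j$, and hence so are the $\log\eta_G$. $\square$

### 3.2 The Proposed Data Structure

Fix a decomposition of width $k$ and height at most $H$, where $H\ge1$. Let

$$K=kHNU/\varepsilon,\qquad\tau=K^{-C_1},\qquad L=\lceil C_2kH\log K\rceil.$$

The constants $C_1$ and then $C_2$ are chosen large, depending only on $q$. We store the signs of the $v_j$ separately, and set $c_j=\max(d_j|v_j|,\tau)$ and $\lambda_G=\max(\lambda w_G,\tau)$.

**Responses.** An *input* to a node $X$ is a real vector $\mathbf a$ indexed by its ports. It defines an instance of (5) on the items of $X$, with each group intersected with $X$, and with loads

$$s_o=\sum_{P\text{ port of }X,\ o\in P}\exp(\sigma_Pa_P)+\tau\,n_X(o).\tag{7}$$

Here $\sigma_P$ is the common exponent of the items in $P$, and $n_X(o)$ counts the ports containing $o$ at proper descendants of $X$. Every load is positive.

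The *response* $R_X(\mathbf a)$ has one entry for each port,

$$b_P=\frac1{1-\sigma_P}\log\sum_{o\in P}y_o.$$

If $X$ contains a feature, it has the further entry $\frac12\log E_X$, where $E_X=\sum_{j\in X}d_jx_j^2$ is the *energy*. By Theorem 1 and Lemma 2(a), every entry of $R_X$ is tame.

We only need $R_X$ on the box

$$I_X=\{\mathbf a:\ \tau\le\exp(\sigma_Pa_P)\le M_X\text{ for all }P\},\qquad M_X=B(2k+1)^{H-\operatorname{height}(X)},$$

where $B=NU^q/\tau$. Its sides have length $O(L)$. On this box, $x_j\le U$ and $\eta_G^q\ge\tau$, so

$$\sum_{o\in P}y_o\le B\quad\text{for every port }P.\tag{8}$$

**Tables.** Cut each side of $I_X$ into $O(L)$ intervals of length at most $\theta/2$, and place $L$ Chebyshev points in each interval. The *table* of $X$ holds approximate values of $R_X$ on the resulting product grid. It is read by tensor polynomial interpolation within a cell.

**Merging.** Let $X$ have children $X_1,X_2$. For $\mathbf z\in I_{X_1}\times I_{X_2}$, write $b_{P'}(\mathbf z)$ for the responses of the children. For each port $P$ of a child, define

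$$\Gamma_{\mathbf a}(\mathbf z)_P=\frac1{\sigma_P}\log\Big(\tau+\sum_{Q\succ P}\exp(\sigma_Pa_Q)+\sum_{P'\sim P}\exp\big(\sigma_Pb_{P'}(\mathbf z)\big)\Big).\tag{9}$$

---

**Algorithm 1** Dynamic Moreau-Yosida regularization

**Split$(X,\mathbf a)$.** Approximate the fixed point of $\Gamma_{\mathbf a}$ by the nested bisection of Lemma 4. Read the responses of the children from their tables.

**Build$(X)$.** For every grid point $\mathbf a$ of $I_X$:

1. If $X$ is a leaf, solve its single equation (6) by bisection on a logarithmic scale.
2. Otherwise, read the tables of the children at Split$(X,\mathbf a)$, and add the corresponding port sums and energies.
3. Store the resulting response.

**Update.** Call Build on the changed nodes and their ancestors, from the bottom up.

**Query.** Give the root the input with $\exp(\sigma_Pa_P)=\tau$ for all its ports. Apply Split along the path to the desired node, and read the table there.

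---

**Theorem 2.** *Fix $q\in(1,\infty)$ and $\lambda$, and assume (4). Given a decomposition of width $k$ and height at most $H$, let*

$$T=\big(kH\log(NU/\varepsilon)\big)^{O(k)}.$$

*After $O(NT)$ preprocessing, Algorithm 1 handles every update and query deterministically in worst-case time $T$. A report takes time $(1+\|\mathbf x^*\|_0)\,T$. In particular:*

- *For all index trees, $T=\log^{O(1)}(NU/\varepsilon)$. The structural changes in Lemma 1(a) take the same time.*
- *For incidence graphs of treewidth $t$, $T=(t\log(NU/\varepsilon))^{O(t)}$.*
- *For descendant groups in directed acyclic graphs of bounded treewidth, $T=\log^{O(1)}(NU/\varepsilon)$.*

We first establish three lemmas, on merging, bisection and interpolation.

**Lemma 3.** *Let $\gamma=\tau/(\tau+kB)$ and $\mathbf a\in I_X$. Then $\Gamma_{\mathbf a}$ maps $I_{X_1}\times I_{X_2}$ into itself and is a $(1-\gamma)$-contraction for $\|\cdot\|_\infty$. Its fixed point is $1/\gamma$-Lipschitz in $\mathbf a$. At this fixed point, the solutions $(\mathbf x,\boldsymbol\eta)$ of the two children together form the solution of $X$.*

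**Proof:** If $P\sim P'$, the two ports have opposite types, so $\sigma_P=1-\sigma_{P'}$. Thus $\exp(\sigma_Pb_{P'})=\sum_{o\in P'}y_o$. By (8), the argument of the logarithm in (9) lies between $\tau$ and $\tau+kM_X+kB\le(2k+1)M_X$. This proves the first claim.

The derivatives of (9) with respect to the $b_{P'}$ are nonnegative. On the convex region given by (8), they sum to at most $kB/(\tau+kB)=1-\gamma$. The responses are 1-Lipschitz, so $\Gamma_{\mathbf a}$ is a $(1-\gamma)$-contraction. It is also 1-Lipschitz in $\mathbf a$. Fixed points for two inputs therefore satisfy

$$\|\mathbf z-\mathbf z'\|_\infty\le\|\mathbf a-\mathbf a'\|_\infty+(1-\gamma)\|\mathbf z-\mathbf z'\|_\infty.$$

Finally, let $\mathbf z$ be the fixed point and let $o\in X_1$. Sum the identities for $\exp(\sigma_Pz_P)$ over the ports $P$ of $X_1$ containing $o$. By the two disjointness conditions in Definition 1,

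$$\text{load of }o\text{ in }X_1=\text{load of }o\text{ in }X+\sum_{o'\in X_2\text{ incident to }o}y_{o'}.$$

The same holds with the children exchanged. Substituting into equations (6) for the children gives equations (6) for $X$, whose positive solution is unique. $\square$

**Lemma 4.** *Let $\Gamma$ be a $(1-\gamma)$-contraction, for $\|\cdot\|_\infty$, of a box in $\mathbb R^m$ with sides at most $D$. Suppose that $\Gamma$ can be evaluated within $\delta\le D/2$. Then $(O(\log(D/\delta)))^m$ evaluations suffice to find a point of the box within $(3/\gamma)^m\delta$ of the fixed point.*

**Proof:** We use induction on $m$. Let $e_m$ denote the error, with $e_0=0$.

Freeze the last coordinate at $t$, and let $\mathbf u(t)$ be the fixed point in the other coordinates. The contraction inequality shows that $\mathbf u$ is 1-Lipschitz. Hence $h(t)=\Gamma(\mathbf u(t),t)_m-t$ decreases at rate at least $\gamma$. Its zero $t^*$ is the last coordinate of the fixed point.

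A recursive call and one more evaluation give $h(t)$ within $\delta+e_{m-1}$. Bisect according to the sign of this estimate, and put $r=(\delta+e_{m-1})/\gamma$. The left endpoint never exceeds $t^*+r$, and the right endpoint never falls below $t^*-r$. Stop at length $\delta$, and make a final recursive call.

The error satisfies $e_m\le r+\delta+e_{m-1}$. Therefore $\delta+e_m\le(3/\gamma)(\delta+e_{m-1})$. Each level of the recursion multiplies the number of evaluations by $O(\log(D/\delta))$. $\square$

**Lemma 5.** *If the stored values have error at most $\delta$, then the table approximates $R_X$ on all of $I_X$ within $L^k(\delta+k2^{-L})$. Its size and its reading time are $L^{O(k)}$.*

**Proof:** Consider interpolation in one variable, with the others fixed. By Lemma 2(b) and the Lagrange remainder, the error is at most $2\theta^{1-L}(\theta/2)^L\le2^{-L}$.

The Chebyshev interpolation operator $J_i$ in variable $i$ has norm at most $1+\frac2\pi\ln L\le L$. Write

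$$\mathrm{Id}-J_1\cdots J_m=\sum_{i=1}^mJ_1\cdots J_{i-1}(\mathrm{Id}-J_i),\qquad m\le k.$$

Exact samples thus give error at most $kL^k2^{-L}$. Errors in the samples add at most $L^k\delta$. The grid has $(O(L^2))^k$ points. $\square$

**Proof of Theorem 2:**

*The perturbation.* The vector $|\mathbf x^*|$ minimizes (5) with zero loads and with the unmodified data $d_j|v_j|$ and $\lambda w_G$. Let $\tilde{\mathbf x}$ be the solution at the root, for the input used in Query. Its loads are at most $k(H+1)\tau$.

Both vectors lie in $[0,U]^p$. On this box, the two objectives differ by at most $K^{O(1)}\tau^{1/q}$. Both are $1/U$-strongly convex, so

$$\big\|\tilde{\mathbf x}-|\mathbf x^*|\big\|_2^2\le K^{O(1)}\tau^{1/q}.$$

For large $C_1$, every $\tilde x_j$, $\tilde\eta_G$ and energy is therefore within $\varepsilon^2/(8U)$ of the corresponding value $|x_j^*|$, $\|\mathbf x_G^*\|_q$ or $\sum_{j\in X}d_j(x_j^*)^2$. With $C_1$ fixed, $1/\gamma=K^{O(1)}$.

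*The tables.* Put $A=4kL^k(3/\gamma)^{2k}$ and $\delta_i=A^{i+1}2^{-L}$. We claim that tables at height $i$ have error at most $\delta_i$.

At a leaf, $O(L)$ bisection steps give each sample within $2^{-L}$, and Lemma 5 applies. At height $i\ge1$, the tables of the children evaluate (9) within $\delta_{i-1}$. By Lemma 4, Split has error at most $(3/\gamma)^{2k}\delta_{i-1}$. By Lemma 3, each entry of $R_X$ is a soft sum of responses of the children at the fixed point. All these functions are 1-Lipschitz, so each sample has error at most $2(3/\gamma)^{2k}\delta_{i-1}$. Lemma 5 now proves the claim.

Tables are rebuilt from the current data, so errors do not accumulate over time.

*Queries.* By Lemma 3, the exact inputs passed down from the root reproduce the restrictions of $(\tilde{\mathbf x},\tilde{\boldsymbol\eta})$. One call to Split turns an input error $e$ into an error of at most

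$$e/\gamma+(3/\gamma)^{2k}\delta_H\le A\max(e,\delta_H).$$

Every response read during a descent consequently has error at most $2A^{2H+1}2^{-L}$. Since $\log A=O(k\log K+k\log L)$, a large $C_2$ makes this smaller than any prescribed constant power of $1/K$.

The responses at the leaves determine $\log\tilde x_j$ and $\log\tilde\eta_G$. These quantities and the energies are at most $K^{O(1)}$ after exponentiation. We therefore obtain all their unperturbed values within $\varepsilon^2/(4U)$.

For the optimal value, differentiate the objective of (3) along the ray through $\mathbf x^*$. This gives $\lambda\phi(\mathbf x^*)=\sum_jd_j(v_j-x_j^*)x_j^*$, and hence

$$\phi_\lambda(\mathbf v)=\tfrac12\sum_jd_jv_j^2-\tfrac12\sum_jd_j(x_j^*)^2.\tag{10}$$

The first sum is maintained directly. The second is the energy of the root.

*Reports.* Descend only into nodes whose estimated energy exceeds $\varepsilon^2/(2U)$. Each such node contains a nonzero coordinate of $\mathbf x^*$. Each omitted coordinate has $d_j(x_j^*)^2\le\varepsilon^2/U$, so $|x_j^*|\le\varepsilon$. We examine $O(1+H\|\mathbf x^*\|_0)$ nodes.

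*Running time.* By Lemmas 4 and 5, Split and Build take time $L^{O(k)}$. An update or query makes $O(H)$ calls, and preprocessing makes $O(N)$ calls. The three special cases follow from Lemma 1. $\square$

We give one application. In online learning with linear predictors, the gradient $\mathbf g_t$ in round $t$ is a multiple of the current example. Dual averaging with per-coordinate rates and a fixed penalty multiplier uses the iterates

$$\mathbf x_t=\arg\min_{\mathbf x}\ \Big\langle\sum_{s<t}\mathbf g_s,\mathbf x\Big\rangle+\frac12\sum_jd_{t,j}x_j^2+\lambda\phi(\mathbf x),$$

where $d_{t,j}$ changes only after a nonzero gradient in coordinate $j$.

**Corollary 1.** *Suppose that (4) holds for $d_j=d_{t,j}$ and $v_j=-\sum_{s<t}g_{s,j}/d_{t,j}$. On any index tree, a round can be executed in time $\log^{O(1)}(NU/\varepsilon)$ per nonzero entry of the example. The linearized regret exceeds that of the exact iterates for the same gradients by at most $\varepsilon\sum_t\|\mathbf g_t\|_1$.*

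**Proof:** Query the coordinates in the support of the example, and then update $v_j$ and $d_j$ on that support. Each queried coordinate is within $\varepsilon$ of that of $\mathbf x_t$. $\square$

### 3.3 Tracking the Effective Interval for $\lambda$

Let all $d_j=1$, and suppose that $\phi$ is a norm with dual norm $\phi^\circ$. Then $\mathbf x^*=\mathbf 0$ exactly when $\lambda\ge\lambda_{\max}=\phi^\circ(\mathbf v)$. Liu and Ye [13] compute this threshold by bisection. It can also be tracked under updates.

**Theorem 3.** *Suppose that, at all times, $w_G\le U$, every feature lies in a group of weight at least $1/U$, and $1/U\le\|\mathbf v\|_\infty\le U$. Given a decomposition as in Theorem 2 and $0<\rho\le1$, one can maintain $\lambda_{\max}$ within a factor $1+\rho$ in time $\rho^{-1}(kH\log(NU/\rho))^{O(k)}$ per update.*

**Proof:** The assumptions give $\phi^\circ(\mathbf z)\le NU\|\mathbf z\|_\infty$ for all $\mathbf z$, and $1/(NU^2)\le\lambda_{\max}\le NU^2$. Cover this interval by a geometric grid of ratio $1+\rho$, starting at its left endpoint. Keep one copy of Algorithm 1 for each grid value.

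If $(1+\rho)\lambda\le\lambda_{\max}$, the optimality condition $\phi^\circ(\mathbf v-\mathbf x^*)\le\lambda$ gives $\phi^\circ(\mathbf x^*)\ge\rho\lambda$. Hence $\|\mathbf x^*\|_2\ge\rho/(N^2U^3)$. By (10), a query with polynomially small $\varepsilon$ distinguishes this case from $\mathbf x^*=\mathbf 0$. Return the smallest grid value at which the test indicates zero. It lies between $\lambda_{\max}/(1+\rho)$ and $(1+\rho)\lambda_{\max}$. $\square$

## 4 Lower Bounds

We now examine the restrictions in Theorems 2 and 3, using two standard conjectures.

- **OV.** For every $c>0$ there is a $C$ such that no $O(n^{2-c})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair, one from each set. This follows from the strong exponential time hypothesis [20].
- **OMv.** For no $c>0$ can an $n\times n$ Boolean matrix be multiplied online by $n$ successive Boolean vectors in total time $O(n^{3-c})$ [10].

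**Theorem 4.** *Let $c>0$. Consider data structures with preprocessing time $O(N^{4/3})$, on instances with all $d_j=1$ and with $U$ and $1/\varepsilon$ polynomial in $N$.*

*(a) Under OV, there is a $C$ such that amortized time $O(N^{1-c})$ per operation is impossible for $q=2$ and incidence treewidth at most $C\log N$.*

*(b) Under OMv, amortized time $O(N^{1/2-c})$ per operation is impossible for $q=\infty$, even on index trees of depth 1.*

*(c) Under OMv, $\lambda_{\max}$ cannot be maintained within a factor $1+N^{-3}$ in amortized time $O(N^{1/2-c})$, even for $q=2$ on index trees of depth 2.*

For polynomial $U/\varepsilon$, Theorem 2 gives time $N^{o(1)}$ up to treewidth $o(\log N/\log\log N)$. Part (a) shows that this range is nearly optimal. Part (c) rules out polylogarithmic updates of $\lambda$ itself, since bisection with the test in Theorem 3 would then find $\lambda_{\max}$.

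**Proof:** (a) Let the vectors have dimension $D$, and set $\lambda=1$. Create features $z_1,\dots,z_D$. For each vector $\mathbf a$ of the first set, create a feature $u_{\mathbf a}$ with input 1, and a group $\{u_{\mathbf a}\}\cup\{z_i:a_i=1\}$ of weight 1. Add a group of weight zero containing all the $u_{\mathbf a}$. Deleting this group and the $z_i$ leaves a matching, so the treewidth is at most $D+2$.

For each vector $\mathbf b$ of the second set, set the input of $z_i$ to $5nb_i$. The penalty is $n$-Lipschitz in $z_i$. At the minimizer, therefore, $z_i\ge4n$ if $b_i=1$, and $z_i=0$ otherwise. Every $u_{\mathbf a}$ lies in $[0,1]$.

If $\mathbf a\perp\mathbf b$, then $u_{\mathbf a}$ minimizes $\frac12(u-1)^2+|u|$ and is zero. Otherwise its group has norm at least $4n$, and stationarity gives $u_{\mathbf a}\ge1-1/(4n)$. Thus $\|\mathbf u\|_2^2\le n-1$ if $\mathbf b$ has an orthogonal partner, and $\|\mathbf u\|_2^2\ge n-\frac12$ if it has none. One query distinguishes the two cases.

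With $D=O(\log n)$, the reduction has $N=\Theta(n)$ and uses $O(n\log n)$ operations. The assumed time bound would contradict OV.

(b), (c) Given a nonzero Boolean matrix $M$, create a feature $(i,j)$ with input $(j+1)M_{ij}$ for each entry. Create a group for each row, and a root group of weight $w_0$. Then $N=\Theta(n^2)$.

When a vector $\mathbf u$ arrives, give row $i$ weight 0 if $u_i=1$, and weight $4n^2$ otherwise. For $\lambda\ge\frac12$, the latter weight forces the row to zero, because its input has $\ell_1$ norm at most $2n^2$. Define

$$m_j=\sum_iu_iM_{ij},\qquad S_r(t)=\sum_jm_j(j+1-t)_+^r\quad(r=1,2).$$

The second difference $S_r(j)-2S_r(j+1)+S_r(j+2)$ equals $m_j$ for $r=1$, and $m_j+2\sum_{j'>j}m_{j'}$ for $r=2$. So the integers $S_r(1),\dots,S_r(n+2)$ determine $\mathbf u^\top M$ in linear time. Each is at most $n^4$. By binary search, it suffices to decide whether $S_r(t)\le m$, for integers $t\ge1$ and $0\le m\le n^4$.

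For (b), set $\lambda=1$ and $w_0=m+\frac12$. The minimizer clips the remaining inputs at the level $\ell$ with $S_1(\ell)=w_0$, or at $\ell=0$ if $S_1(0)\le w_0$. The function $S_1$ is nonincreasing and $n^2$-Lipschitz. Hence $\ell\le t-1/(2n^2)$ if $S_1(t)\le m$, and $\ell\ge t+1/(2n^2)$ otherwise. A query for the norm of the root group returns $\ell$ accurately enough to decide.

For (c), add all singleton groups with weight 1, and set $w_0=(m+\frac12)^{1/2}/t$. The analytical solution [13] thresholds the singletons, then the rows, and then the root. For $\lambda\ge\frac12$, it is zero exactly when $S_2(\lambda)-\lambda^2w_0^2\le0$. At $\lambda=t$, this expression equals $S_2(t)-m-\frac12$, and it is $O(n^4)$-Lipschitz on $[t-\frac12,t+\frac12]$. So $\lambda_{\max}$ lies below or above $t$, according to the answer, by a margin of $\Omega(n^{-4})$. The margin survives rounding $w_0$ to $O(\log n)$ bits. Since $\lambda_{\max}\le n+1$, relative accuracy $N^{-3}$ decides the comparison for large $n$.

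Both reductions use $O(n^2\log n)$ operations in total. The assumed time bound would solve OMv in time $O(n^{8/3}+n^{3-2c}\log n)$. $\square$

## 5 Conclusion

We showed that, for every group structure and $1<q<\infty$, the Moreau-Yosida regularization responds to outside loads holomorphically, in a strip of fixed width. For fixed $\lambda$ and bounded data, this gives polylogarithmic worst-case updates and queries on all index trees and on structures of bounded treewidth. Sparse dual averaging steps with these penalties then cost the same as for the Lasso, up to polylogarithmic factors.

The results are asymptotic, and we report no experiments. The exponent of the logarithm is large, so recomputing one path remains preferable on shallow trees with Euclidean norms and metric. The data structure also does not decide whether a coordinate smaller than $\varepsilon$ is exactly zero. It remains open to reduce the exponent, and to close the $\log\log N$ gap in the admissible treewidth.
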